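# Basis-Path Flatness of Trained ReLU Networks Is Heavy-Tailed in Every Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Yi et al. [1] answered the rescaling counterexamples of Dinh et al. [2] by measuring the flatness of a ReLU network in the values of its basis paths. We show that this *PSI-flatness* has a defect that arises during ordinary training and that no fixed choice of basis removes. Consider a deep network with $L$ hidden layers of width $d$, trained from Gaussian initialization by a gradient method that makes few passes compared with $d$. First, condition on the whole training run, which fixes the observed predictions and the weight-space Hessian. In every basis, PSI-flatness still exceeds $t$ times its median with probability at least $c/\sqrt t$, uniformly in the width. Second, we prove a lower bound on PSI-flatness in every basis. At the standard scaling it has order $d^{L+2}$, and the skeleton basis attains this exponent. Finally, we give a problem on which the weight-space PAC-Bayes bound is small with a number of samples independent of the width. Its counterpart in skeleton coordinates is vacuous whenever the sample size is of smaller order than the number of parameters.

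## 1 Introduction

Flat minima of the training loss are often observed to generalize better than sharp ones [3]. For ReLU networks this observation is hard to formalize. Multiplying the incoming weights of a neuron by a positive constant and dividing its outgoing weights by the same constant preserves the function, yet it can make a minimum arbitrarily sharp [2].

Yi et al. [1] proposed to change coordinates. The product of the weights along a path is positively scale-invariant (PSI), and the values of a basis of paths describe the network up to rescaling [4]. They define PSI-flatness in these coordinates. They bound it in terms of the width and the ratio of the largest to the smallest basis path value, and insert it into a PAC-Bayes bound. They then use it to compare two minima found by SGD.

Their analysis uses the skeleton basis, while their definition allows any basis. One may therefore hope that a better basis gives a smaller bound and a reliable comparison. We prove three limits on such improvements.

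The first concerns comparisons. Two minima with the same training history, the same test predictions and the same weight-space Hessian differ in PSI-flatness by a factor $t$ with probability at least $c/\sqrt t$ (Theorem 3.1). This holds in every basis and does not fade as the width grows. No rescaling or other intervention is needed to produce these minima.

The second concerns size. In every basis, PSI-flatness is larger by a factor of order $d^2$ than the typical magnitudes of weights and gradients would suggest (Theorem 4.1). This factor is the order of the number of parameters. The resulting exponent of $d$ is optimal.

The third concerns generalization. On a simple regression problem, passing from weights to skeleton coordinates turns a width-independent PAC-Bayes bound into one that needs $\Omega(d^2)$ samples (Theorem 5.1).

A classical identity suggests the mechanism. For independent standard Gaussians, $\sum_i a_i^2/Z_i^2$ has the law of $(\sum_i|a_i|)^2/Z_1^2$. Division by Gaussian weights thus creates a heavy tail and turns an $\ell_2$ norm into an $\ell_1$ norm. The identity cannot be applied directly. Basis paths overlap arbitrarily, training makes the weights dependent, and the numerators depend on the same weights and can cancel the poles. Our proofs show that enough poles survive in every basis.

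### 1.1 Related Work

Other scale-invariant flatness measures appear in [6, 7, 8, 9]. Wen et al. [10] construct flattest minima in weight space that do not generalize. Vardhan et al. [11] show that certain bad interpolators cannot be made flattest by rescaling. Andriushchenko et al. [12] find empirically that adaptive sharpness correlates poorly with generalization. These works concern other measures. We know of no published lower bound on the PSI-flatness of trained networks, even for the skeleton basis.

Gonon et al. [13] prove Lipschitz bounds in the values of all paths. Rouchouse et al. [14] observe that pushing a prior and a posterior forward to path space never increases their KL divergence. This is consistent with Theorem 5.1, in which the noise is added directly to basis path values, as in [1].

We borrow three tools. Conditioning a Gaussian matrix on adaptive measurements is due to Bolthausen [15], and has been used for wide networks [16] and query lower bounds [17]. The variance estimate in Lemma 2.2 is of the kind studied by Beśka [18]. The sign coupling in Appendix A is that of Hanin and Nica [19].

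## 2 Background

### 2.1 Basis Paths and PSI-flatness

The network has $d_0$ inputs, $L$ hidden layers of width $d$ and one output:
$$h_0=x,\qquad h_k=\operatorname{relu}(W_kh_{k-1}),\qquad f_w(x)=W_{L+1}h_L .$$
We call $W_2,\dots,W_L$ the *inner* layers and assume that all weights are nonzero. The backward signals are $\delta_{L+1}=1$ and $\delta_k=D_kW_{k+1}^\top\delta_{k+1}$, where $D_k$ is the diagonal indicator of the active neurons. For the edge $e$ from $i$ to $j$ in layer $k$, the derivative $\partial f/\partial w_e$ is $g_e(x)=\delta_{k,j}h_{k-1,i}$.

Throughout, $L$ and $d_0$ are fixed and $d\to\infty$. We write $X=O_P(a)$ if $X/a$ is bounded in probability, and $X=\Omega_P(a)$ if $a/X$ is.

A *flow* is a real function on the edges whose inflow equals its outflow at every hidden neuron. With $m$ edges and $H$ hidden neurons, the flows form a space of dimension $m-H$. The indicator vectors of input–output paths have rank $m-H$ [4, Theorem 3.4], so they span this space. A *basis* $B$ is a set of paths forming a basis of it, and we expand a flow as $\phi=\sum_{b\in B}\alpha_b(\phi)\,b$. The value $v_b$ is the product of the weights on $b$. As in [1], the basis is fixed before training. For large $d$ we have $|B|\le Ld^2$.

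The *skeleton basis* is built from $d$ chains. Chain $j$ starts at an input $\iota(j)$ and passes through neuron $j$ of every hidden layer. The basis consists of the chains and, for each edge off the chains, the path that uses this edge and otherwise follows chains.

The vector $\phi(x)=(w_eg_e(x))_e$ is a flow, because the inflow and outflow at neuron $j$ of layer $k$ both equal $\delta_{k,j}h_{k,j}$. Therefore
$$\mathrm df=\sum_e\phi_e\,\mathrm d\log|w_e|=\sum_{b\in B}\alpha_b(\phi)\,\mathrm d\log|v_b| ,$$
which gives $\partial f/\partial v_b=\alpha_b(\phi)/v_b$.

**Definition 2.1 (PSI-flatness).** For training inputs $x_1,\dots,x_n$, let $J$ be the $|B|\times n$ matrix with entries
$$J_{b\nu}=\frac{\alpha_b(\phi(x_\nu))}{\sqrt n\,v_b}.$$
Put $F_B=\|J\|^2$, where the norm is either the Frobenius norm or the operator norm.

All our results hold for both norms. Consider a zero of the loss $\hat l=\frac1{2n}\sum_\nu(f(x_\nu)-y_\nu)^2$ at which no preactivation vanishes. The Hessian in the coordinates $v$ is $JJ^\top$. The Frobenius norm then gives the PSI-trace flatness of [1]. The operator norm gives the limit, as $\varepsilon\to0$, of $2\varepsilon^{-2}$ times their PSI-$\varepsilon$-flatness. At other points, "Hessian" below means its Gauss–Newton part.

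### 2.2 Training from Gaussian Initialization

**Assumption 2.1.** The learner has a budget $q\ge d$ in the following sense.

1. The initial inner matrices $W_k^0$ have independent $\mathcal N(0,\sigma^2)$ entries, independent of the data and of all other randomness.
2. The learner sees each $W^0_k$ only through at most $q$ adaptively chosen scalar linear measurements. From the answers it computes $W_1$, $W_{L+1}$ and updates $U_k$, and it outputs $W_k=W_k^0+U_k$. With probability $1-o(1)$, $\|U_k\|_F^2\le q\sigma^2$.
3. The measurements include $W_k^0h_{k-1}(x_\nu)$ and $(W_k^0)^\top\delta_k(x_\nu)$, for the signals of the final network on all training inputs.
4. Finally, the neurons of each hidden layer are renumbered by an independent uniform permutation.

A forward and backward pass of one input costs $2d$ measurements per layer and reveals the gradient. Thus SGD or Adam with $S$ such passes in total has budget $q=2dS$, provided the norm condition holds. For $\sigma^2=2/d$, that condition reads $\|U_k\|_F^2\le4S$. It allows the updates of Frobenius norm of order one that occur in the feature-learning limit [16].

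The learner may also solve for the output layer exactly and evaluate test inputs. For algorithms that treat neurons symmetrically and start from i.i.d. weights in each layer, item 4 does not change the law of the output.

The *record* $\mathcal R$ consists of everything the learner has seen, together with the permutations. It determines all observed losses and predictions. It also determines the weight-space Hessian $\frac1n\sum_\nu g(x_\nu)g(x_\nu)^\top$. In proofs we apply the permutations to the basis instead of the weights.

**Lemma 2.1.** Under Assumption 2.1 the following hold.

(a) Given $\mathcal R$, the inner layers are independent and $W_k\sim\mathcal N(M_k,\sigma^2\Pi_k)$. Here $\Pi_k$ is an orthogonal projection of $\mathbb R^{d\times d}$ whose kernel has dimension at most $q$.

(b) Call an edge $e$ of an inner layer $k$ *free* if $|(M_k)_e|\le\sigma$ and $(\Pi_k)_{ee}\ge\frac12$. With probability $1-o(1)$, every inner layer has at most $11q$ edges that are not free.

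(c) For $X$ in the range of $\Pi_k$, let $\psi_\nu(X)$ equal $X_eg_e(x_\nu)$ on layer $k$ and zero elsewhere. This is a flow. Row $b$ of $J$ is $N_b/v_b$, where
$$N_b=N_b^0+\frac1{\sqrt n}\sum_{k=2}^L\Big(\alpha_b\big(\psi_\nu(W_k-M_k)\big)\Big)_{\nu\le n}\tag{1}$$
and $N_b^0$ is determined by $\mathcal R$.

**Proof.** By Gram–Schmidt, we may assume that each measurement is a unit vector orthogonal to the earlier ones in its layer. By induction, its answer is $\mathcal N(0,\sigma^2)$ given the past, and the unmeasured components remain independent isotropic Gaussians. This proves (a), with $\Pi_k$ the projection onto the unmeasured directions and $M_k=U_k+(I-\Pi_k)W_k^0$.

The variable $\|(I-\Pi_k)W_k^0\|_F^2$ is dominated by $\sigma^2\chi^2_q$. Hence $\|M_k\|_F\le3\sigma\sqrt q$ with probability $1-o(1)$, and then at most $9q$ entries of $M_k$ exceed $\sigma$ in absolute value. Since $\operatorname{tr}(I-\Pi_k)\le q$, at most $2q$ diagonal entries of $\Pi_k$ are below $\frac12$. This proves (b).

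By item 3, every $X$ in the range of $\Pi_k$ satisfies $Xh_{k-1}(x_\nu)=0$ and $X^\top\delta_k(x_\nu)=0$. So $\psi_\nu(X)$ has zero row and column sums and is a flow. The flow $\phi(x_\nu)-\sum_k\psi_\nu(W_k-M_k)$ is determined by $\mathcal R$, which proves (c). ∎

**Lemma 2.2.** Condition on $\mathcal R$. For a free edge, $w_e/\sigma$ has density at most $1$ and second moment at most $2$, and
$$\varepsilon/100\le\Pr(|w_e|\le\sigma\varepsilon)\le2\varepsilon\qquad(0\le\varepsilon\le1).$$
If $X=\sum_e\mathbb I(|w_e|\le\sigma\varepsilon_e)$ is a sum over distinct free edges of one layer, then $\operatorname{Var}X\le2\,\mathbb EX$.

**Proof.** The variable $w_e/\sigma$ is Gaussian with mean in $[-1,1]$ and variance in $[\frac12,1]$. Its density is at most $\pi^{-1/2}$, and is at least $e^{-4}/\sqrt{2\pi}$ on $[-1,1]$. The first claims follow.

The correlation matrix $R$ of the free edges satisfies $R\preceq2I$. By the Schur product theorem, its entrywise powers satisfy
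$$2I-R^{\circ r}=(2I-R)\circ R^{\circ(r-1)}\succeq0\qquad(r\ge1).$$
Expand each indicator in orthonormal Hermite polynomials of the standardized weight, and let $u_r$ be the vector of coefficients of degree $r$. Then
$$\operatorname{Var}X=\sum_{r\ge1}u_r^\top R^{\circ r}u_r\le2\sum_{r\ge1}\|u_r\|^2\le2\,\mathbb EX.\qquad∎$$

## 3 Fluctuations of PSI-flatness

Yi et al. reject weight flatness because it can differ between networks with the same outputs. The next theorem shows that PSI-flatness differs between networks that agree in everything observed during training and testing.

**Theorem 3.1.** Let $L\ge8$ and $r=\lfloor L/2\rfloor$. Suppose that Assumption 2.1 holds with $q=o(d^{\,2-2/(r-1)})$. There is a constant $c>0$, depending only on $L$, such that for every basis $B$, with probability $1-o(1)$ the record satisfies
$$\Pr(F_B\ge ts\mid\mathcal R)\ \ge\ \frac c{\sqrt t}\,\Pr(F_B\ge s\mid\mathcal R)\qquad\text{for all }s>0,\ t\ge1.\tag{2}$$

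The budget allows $o(d^{1/3})$ passes at $L=8$, and $d^{1-\varepsilon}$ passes once $L$ is large enough. The theorem assumes nothing about the distribution of the data.

To see what (2) means for comparisons, fix two records that satisfy it and draw a network independently from each. Let their flatness values be $F,F'$, with conditional medians $0<\mu\le\mu'$. Then
$$\Pr(F\ge tF')\ \ge\ \Pr(F\ge t\mu')\,\Pr(F'\le\mu')\ \ge\ \frac c4\sqrt{\frac{\mu}{t\mu'}} .$$
So a constant-factor gap between the medians is reversed with constant probability, however wide the networks are.

The two records may also be equal. The networks then share their weight-space Hessian, and hence also a scale-invariant measure such as minimum sharpness [8]. The fluctuation is therefore not a necessary cost of scale invariance.

We first need a lemma about a single layer.

**Lemma 3.1.** Condition on $\mathcal R$ and fix a set of free edges in one inner layer. For each such edge $e$, let $Z_e$ be a matrix with $n$ columns that is an affine function of the layer and is independent of $w_e$. Let $\Xi$ be the matrix obtained by stacking the blocks $Z_e/w_e$. There is an absolute constant $c_0\in(0,1)$ such that, for every constant matrix $Y_0$,
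$$\Pr(\|Y_0+\Xi\|\ge ts)\ge\frac{c_0}t\Pr(\|\Xi\|\ge s)\qquad(s>0,\ t\ge1).$$

**Proof.** Scale so that $\sigma=1$. Put $z_e=\mathbb E\|Z_e\|$ and $A=\sum_ez_e$. We may assume $A>0$ and ignore edges with $z_e=0$. Both norms satisfy
$$\max_e\frac{\|Z_e\|^2}{w_e^2}\le\|\Xi\|^2\le\sum_e\frac{\|Z_e\|^2}{w_e^2}.$$
Since $\int_{\mathbb R}\min(1,a^2/u^2)\,\mathrm du=4a$, independence and the density bound give
$$\Pr(\|\Xi\|\ge s)\le\sum_e\mathbb E\min\Big(1,\frac{\|Z_e\|^2}{s^2w_e^2}\Big)\le\frac{4A}s.\tag{3}$$

We next prove a matching lower bound. Let $\rho$ be the largest standard deviation of a norm-one linear functional of $Z_e$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|Z_e\|\le\rho^2$, and $z_e\ge\rho\sqrt{2/\pi}$. Thus $\mathbb E\|Z_e\|^2\le3z_e^2$. By the Paley–Zygmund inequality, $\Pr(\|Z_e\|\ge z_e/2)\ge1/12$.

For $u\ge A$, let $X$ count the edges with $|w_e|\le z_e/(2u)$. Let $X'$ count those that also have $\|Z_e\|\ge z_e/2$. Lemma 2.2 gives
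$$\frac A{200u}\le\mathbb EX\le1,\qquad\mathbb EX'^2\le\mathbb EX^2\le3\,\mathbb EX,$$
and independence gives $\mathbb EX'\ge\mathbb EX/12$. Hence, for an absolute constant $c_1>0$,
$$\Pr(\|\Xi\|\ge u)\ge\Pr(X'\ge1)\ge\frac{(\mathbb EX')^2}{\mathbb EX'^2}\ge\frac{c_1A}u.$$

Now let $u\ge8A$. If $\|Y_0\|\le2u$, the event $\|\Xi\|\ge3u$ implies $\|Y_0+\Xi\|\ge u$. Otherwise the event $\|\Xi\|<u$ implies it, and this event has probability at least $\frac12$ by (3). Using monotonicity for $u<8A$, we obtain
$$\Pr(\|Y_0+\Xi\|\ge u)\ge c_2\min(1,A/u)\qquad\text{for all }u>0,$$
with $c_2>0$ absolute. Take $u=ts$ and compare with (3). ∎

**Proof of Theorem 3.1.** We divide the proof into three steps.

**Step 1: every basis path has two free edges.** The layers $2,4,\dots,2r$ join disjoint pairs of hidden layers. After renumbering, the edges of a given basis path in these layers are independent and uniform. On the event of Lemma 2.1(b), the probability that some basis path has fewer than two free edges among them is at most
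$$|B|\,r\,(11q/d^2)^{r-1}=o(1).$$
Fix a record for which this does not happen. Partition $B$ into at most $r^2$ classes so that, within each class, all paths have free edges in the same two layers.

**Step 2: the poles cannot cancel in both layers.** Fix a class and its layers $k,k'$, and condition on all other layers. Let $Y$ be the submatrix of $J$ belonging to the class, and put $G(s)=\Pr(\|Y\|\ge s)$. By (1), the rows of $Y$ have the form
$$Y_b=\frac{\tilde N_b}{w_{e(b)}\,w_{e'(b)}}.$$
Here $e(b),e'(b)$ are the edges of $b$ in layers $k,k'$, and $\tilde N_b$ is *jointly* affine in $(W_k,W_{k'})$.

By Gaussian regression there is a constant vector $\lambda_b$ such that, given $W_{k'}$, the vector $\tilde N_b-\lambda_bw_{e(b)}$ is uncorrelated with $w_{e(b)}$. Define $\lambda_b'$ symmetrically. Let $V$ and $V'$ have rows
$$V_b=\frac{\lambda_b}{w_{e'(b)}},\qquad V_b'=\frac{\lambda_b'}{w_{e(b)}}.$$
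Then $V$ depends only on $W_{k'}$, and $V'$ depends only on $W_k$.

Given $W_{k'}$, the matrix $V$ is constant. The matrix $Y-V$, with its rows grouped by $e(b)$, has the form in Lemma 3.1. Apply the lemma and average over $W_{k'}$. Together with the symmetric argument, this gives
$$\Pr(\|Y-V\|\ge s)\le\frac t{c_0}G(ts),\qquad\Pr(\|Y-V'\|\ge s)\le\frac t{c_0}G(ts).\tag{4}$$

The matrix $V$ also has the form in Lemma 3.1, in layer $k'$. Condition on $W_k$ and apply the lemma with $Y_0=-V'$ and factor $2$. By (4) and the triangle inequality,
$$\frac{c_0}2\Pr(\|V\|\ge s)\le\Pr(\|V-V'\|\ge2s)\le\frac{2t}{c_0}G(ts).$$
It follows that
$$G(2s)\le\Pr(\|Y-V\|\ge s)+\Pr(\|V\|\ge s)\le5c_0^{-2}\,t\,G(ts).$$
Replacing $(s,t)$ by $(s/2,2t)$ yields
$$G(s)\le10c_0^{-2}\,t\,G(ts).\tag{5}$$
This inequality is linear in $G$, so it survives averaging over the other layers.

**Step 3: combining the classes.** The norm of $J$ is at least the norm of each class submatrix $Y$, and at most $r$ times the largest such norm. By (5),
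$$\Pr(\|J\|\ge s\mid\mathcal R)\le\sum_Y\Pr(\|Y\|\ge s/r\mid\mathcal R)\le10c_0^{-2}r^3t\,\Pr(\|J\|\ge ts\mid\mathcal R).$$
Since $F_B=\|J\|^2$, this is (2) with $c=c_0^2/(10r^3)$. ∎

## 4 Lower Bound on PSI-flatness

We now bound the size of $F_B$. Fix a layer $l$ with $3\le l\le L-1$ and a number $\theta\in(0,1)$. Let $\gamma_\nu$ be the $\lceil\theta d^2\rceil$-th largest value of $|g_e(x_\nu)|$ in layer $l$. Let $\rho_1$ and $\rho_{L+1}$ be the root mean squares of the entries of $W_1$ and $W_{L+1}$. Put
$$\gamma^2=\frac1n\sum_\nu\gamma_\nu^2,\qquad\tau=\rho_1\,\sigma^{L-2}\rho_{L+1}.$$
Thus $\gamma$ is a typical gradient entry in layer $l$, and $\tau$ is a typical product of the other weights on a path.

**Theorem 4.1.** Let $L\ge4$, and suppose that Assumption 2.1 holds with $q=o(d^2)$. For every $\varepsilon>0$ there is $c=c(L,d_0,\theta,\varepsilon)>0$ such that, for all large $d$ and every basis $B$,
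$$\Pr\Big(F_B\ge c\,\frac{d^4\gamma^2}{\tau^2}\Big)\ge1-\varepsilon .$$

If every weight had its typical magnitude, the edges of layer $l$ would contribute about $d^2\gamma^2/\tau^2$ to the trace in the skeleton basis. The theorem gives a further factor $d^2$ in every basis. The proof finds a single diagonal entry of the Hessian of this size. It confirms the view of [1] that small basis path values cause sharpness, and shows that random initialization supplies such values whichever basis is used.

**Proof.** Call $b\in B$ *regular* if all its inner edges are free and its first and last weights are at most $K\rho_1$ and $K\rho_{L+1}$ in absolute value. On the event of Lemma 2.1(b), the renumbering makes a given path irregular with probability at most
$$(d_0+1)/K^2+11Lq/d^2.$$
Choose the constant $K$ large. By Markov's inequality, for large $d$, with probability at least $1-\varepsilon/2$ there are at most $\theta d^2/4$ irregular paths. Fix such a record. We may assume that $q\le\theta d^2/4$ and $\gamma>0$.

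**Step 1: the numerators are large in $\ell_1$.** Let $a_{b\nu}$ be the standard deviation of $\alpha_b(\psi_\nu(W_l-M_l))$, and put $a_b^2=\frac1n\sum_\nu a_{b\nu}^2$. We claim that
$$A:=\sum_{b\text{ regular}}a_b\ \ge\ \tfrac12\theta\sigma d^2\gamma.\tag{6}$$

Fix $\nu$. Consider the subspace of those $X$ in the range of $\Pi_l$ for which $\alpha_b(\psi_\nu(X))=0$ for every irregular $b$. Its orthogonal projection $P$ satisfies $\operatorname{tr}(I-P)\le\theta d^2/2$. Draw $X\sim\mathcal N(0,\sigma^2P)$. For each edge $e$ of layer $l$,
$$X_e\,g_e(x_\nu)=\sum_{b\ni e,\ b\text{ regular}}\alpha_b(\psi_\nu(X)).$$
Since $P\preceq\Pi_l$, the term indexed by $b$ has standard deviation at most $a_{b\nu}$. The left side has standard deviation $\sigma|g_e(x_\nu)|\sqrt{P_{ee}}$, which is at least $\sigma|g_e(x_\nu)|P_{ee}$.

Apply the triangle inequality in $L^2$, and sum over the $\lceil\theta d^2\rceil$ edges with the largest $|g_e(x_\nu)|$. Each path contains exactly one edge of layer $l$, so
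$$\sum_{b\text{ regular}}a_{b\nu}\ge\sigma\gamma_\nu\big(\theta d^2-\operatorname{tr}(I-P)\big)\ge\tfrac12\theta\sigma d^2\gamma_\nu.$$
Minkowski's inequality over $\nu$ gives (6).

**Step 2: selecting a path with a small value.** Fix a large constant $T$. For a set $S$ of regular paths, write $A(S)=\sum_{b\in S}a_b$. Start with all regular paths, and reveal the inner layers other than $l$ one at a time.

At the current layer, let $S_e$ be the set of paths of $S$ through $e$, and put $\mu_e=A(S_e)/A(S)$. These numbers sum to one and are independent of the current layer. We claim that, with probability at least $1-200/T$, some edge with $\mu_e>0$ satisfies
$$|w_e|\le T^2\sigma\mu_e .$$
If some $\mu_e\ge1/T$, that edge fails with probability at most $2/T^2$. Otherwise apply Lemma 2.2 with $\varepsilon_e=T\mu_e$. The count has mean at least $T/100$, so by Chebyshev's inequality it vanishes with probability at most $200/T$. This proves the claim. Choose such an edge and replace $S$ by $S_e$.

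Suppose that all $L-2$ selections succeed, and let $S$ be the final set. The ratios $\mu_e$ telescope, so the product of the selected weights has absolute value at most
$$(T^2\sigma)^{L-2}A(S)/A.$$
Because $3\le l\le L-1$, the selected edges determine every hidden neuron of a path in $S$. Hence $|S|\le d_0$, and we can choose $b\in S$ with $a_b\ge A(S)/d_0$. This choice does not depend on $W_l$.

**Step 3: revealing layer $l$.** The weight of $b$ in layer $l$ is at most $T\sigma$ in absolute value, except with probability $2/T^2$. By (1), $N_b$ is conditionally Gaussian, and its covariance eigenvalues $\xi_i$ sum to $a_b^2$. Whatever its mean,
$$\mathbb Ee^{-\lambda\|N_b\|^2}\le\prod_i(1+2\lambda\xi_i)^{-1/2}\le(2\lambda a_b^2)^{-1/2}.$$
Taking $\lambda=T^2/a_b^2$ shows that $\Pr(\|N_b\|\le a_b/T)\le2/T$.

Outside events of total probability at most $200L/T$, we conclude that
$$\|J\|\ge\frac{\|N_b\|}{|v_b|}\ge\frac{a_b/T}{K^2\rho_1\rho_{L+1}\cdot T\sigma\cdot(T^2\sigma)^{L-2}d_0a_b/A}\ge\frac{\theta}{2d_0K^2T^{2L-2}}\cdot\frac{d^2\gamma}\tau .$$
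The last step uses (6). Take $T=400L/\varepsilon$. ∎

## 5 Limits of the Generalization Bound Based on PSI-flatness

We now show that Theorem 4.1 has the right exponent, and we examine the effect on generalization bounds. The example is regression on finitely many inputs with only the output layer trained.

**Assumption 5.1.** The distinct training inputs form a fixed linearly independent set $\mathcal X$, and each has at least two nonzero coordinates. Each $x\in\mathcal X$ has one label $y(x)$, and these labels are independent standard Gaussians. The initial weights $w^0$ are independent centered Gaussians, with variance $1$ in the first layer, $2/d$ in the inner layers and $1/d$ in the output layer. The learner makes the smallest Euclidean change to the output layer that gives zero loss.

For the loss $\min\{1,(f-y)^2\}$ and a fixed confidence parameter $\eta$, the PAC-Bayes inequality used in [1, Section 5] and [5] bounds the expected loss of the perturbed network by
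$$\mathbb E_Q[\text{training loss}]+4\sqrt{\frac{\mathrm{KL}(Q\|Q^0)+\log(2n/\eta)}n}.\tag{7}$$
At zero training loss, the first term is the expected flatness. Following [20], we center the prior at initialization.

In weight space we take $Q=\mathcal N(w,s^2I)$ and $Q^0=\mathcal N(w^0,s^2I)$. In PSI space we take $Q=\mathcal N(v,s^2I)$ and $Q^0=\mathcal N(v^0,s^2I)$ in the skeleton basis. As in [1], chain weights after the first layer stay fixed under the perturbation.

**Theorem 5.1.** Let $L\ge4$. Under Assumption 5.1 the following hold.

(a) Every basis has $F_B=\Omega_P(d^{L+2})$. The skeleton basis has $F_B=O_P(d^{L+2+\varepsilon})$ for every $\varepsilon>0$.

(b) In weight space, $\operatorname{tr}(\nabla_w^2\hat l)\,\|w-w^0\|^2=O_P(1)$. In every basis, $F_B\,\|v-v^0\|^2=\Omega_P(d^3)$.

(c) For every $\varepsilon>0$ there are $\beta>0$ and $n_0$ with the following property. For $n\ge n_0$, all large $d$ and $s^2=\beta/d$, the weight-space bound (7) is at most $\varepsilon$ with probability at least $1-\varepsilon$.

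(d) If $n=o(d^2)$, then for every deterministic choice of $s=s(d)$, the PSI-space bound (7) is at least $1-o_P(1)$.

Theorem 5.1 of [1] bounds the increase of a Lipschitz loss on a small ball by its radius times a coefficient containing the factor $d^L\kappa^{2L}$. Here $\kappa$ is the ratio of the extreme basis path values. For the absolute loss and fixed $n$, the true first-order coefficient has order $\sqrt{F_B}$. By (a), on these minima the coefficient can be lowered to $d^{L/2+1+\varepsilon}$, and no basis brings it below order $d^{L/2+1}$.

Part (b) compares, in every basis, the product of curvature and squared distance that governs the quadratic approximation of (7). Parts (c) and (d) concern (7) itself.

**Sketch of Proof for Theorem 5.1.** Events that are unlikely for a Gaussian network are also unlikely for the trained one. For a Gaussian network, $\gamma$ is at least of order $d^{-1/2}$ and $\tau$ has order $d^{-(L-1)/2}$, so Theorem 4.1 gives $d^{L+2}$. Training moves $v$ by a squared distance of order at least $d^{1-L}$. The KL term is therefore $o(d^2)$ only if $s\gg d^{-(L+1)/2}$. At that scale, the smallest chain values amplify the noise in each layer until the output diverges. Appendix A contains the full proof.

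## 6 Conclusion

Basis path coordinates remove the rescaling ambiguity by dividing by products of weights. In a wide network trained from Gaussian initialization, some of these products are nearly zero for reasons that the training run never observes. No fixed basis avoids them. PSI-flatness remains heavy-tailed given the whole run, its optimal width exponent in our example is $L+2$, and its PAC-Bayes bound can be no better than counting parameters.

Our results concern fully connected networks whose width is large compared with the number of passes. The vacuity result concerns the skeleton basis and isotropic Gaussian noise. Longer training runs and convolutional networks remain open.

## A Proof of Theorem 5.1

**Reduction to a Gaussian network.** Let $\Phi$ have columns $h_L(x)$ for $x\in\mathcal X$, and put $\Sigma_d=\Phi^\top\Phi/d$. By the law of large numbers, applied layer by layer, $\Sigma_d$ converges in probability to a constant matrix.

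This limit is nonsingular. Indeed, the Gram matrix of $\mathcal X$ is nonsingular. If $z$ is a nondegenerate Gaussian vector, then $\mathbb E[\operatorname{relu}(z)\operatorname{relu}(z)^\top]$ is nonsingular, since $z$ has positive density on the positive orthant. On the event of probability $o(1)$ that $\Sigma_d$ is singular, let the learner output $w^0$.

Write $a^0$ for the initial output weights and $f^0=\Phi^\top a^0$. The update is
$$\Delta=\tfrac1d\,\Phi\,\Sigma_d^{-1}(y-f^0).\tag{8}$$
Condition on the hidden layers and on the component of $a^0$ orthogonal to the columns of $\Phi$. Then $w$ is the same function of $y\sim\mathcal N(0,I)$ as $w^0$ is of $f^0\sim\mathcal N(0,\Sigma_d)$. The ratio of the first density to the second, evaluated at $y$, is $O_P(1)$.

Hence events of probability $o(1)$ for $w^0$ have probability $o(1)$ for $w$, and $O_P$ and $\Omega_P$ estimates transfer from $w^0$ to $w$. The same holds when independent perturbation noise is included.

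**Signals of a Gaussian network.** Fix $x\in\mathcal X$. Following [19], take a linear network with Gaussian weights $\tilde W_k$ and independent Bernoulli$(\frac12)$ gates on its hidden neurons. Choose diagonal sign matrices $S_k$ that make its preactivations positive exactly at the open gates. Here we count a zero preactivation as positive before the sign is applied, and take $S_0$ and $S_{L+1}$ to be identities.

Given $\tilde W$, the matrices $S_1,\dots,S_L$ are successively uniform. So the matrices $S_k\tilde W_kS_{k-1}$ have the law of $w^0$. Unless all gates of some layer are closed, the ReLU network with these weights has the same $|h_k|$ and $|\delta_k|$ as the gated network.

In the gated network, the entries of $h_k$ given $h_{k-1}$ are independent gated Gaussians. The same is true of $\delta_k$ given $\delta_{k+1}$. Therefore, with probability $1-o(1)$, for all $1\le k\le L$:

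- $\|h_k\|^2\asymp d$, $\|\delta_k\|^2\asymp1$ and $\|h_k\|_4^4=O(d)$;
- at least $d/4$ entries of each of $h_k$ and $\sqrt d\,|\delta_k|$ exceed a positive constant;
- no entry of these vectors exceeds $\log d$, and no weight exceeds $\log d$ times its standard deviation.

**Proof of (a).** The learner satisfies Assumption 2.1 with $q=O(d)$ and $U_k=0$, and its output law is invariant under renumbering. With $\theta=1/16$, the estimates above give $\gamma=\Omega_P(d^{-1/2})$ and $\tau=O_P(d^{-(L-1)/2})$. Theorem 4.1 yields $F_B=\Omega_P(d^{L+2})$.

For the upper bound we may work with $w^0$. In the skeleton basis, the path of an off-chain edge $e$ has coefficient $\phi_e$, since no other basis path contains $e$. This coefficient is $O(\log^3d/d)$ for inner edges and $O(\log^3d/\sqrt d)$ for first-layer edges.

The coefficient of chain $j$ is the flow on its last edge minus the flows on all off-chain edges entering its neurons. In layer $k$, these off-chain flows sum to $\delta_{k,j}h_{k,j}$ minus the flow on one chain edge. So the coefficient of a chain is also $O(\log^3d/\sqrt d)$.

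For $0<p<1$, the moment $\mathbb E|d^{L/2}v_b|^{-p}$ is a finite constant. Hence any fixed family of $M$ paths satisfies
$$\Big(\sum_bv_b^{-2}\Big)^{1/2}\le\Big(\sum_b|v_b|^{-p}\Big)^{1/p}=O_P\big(M^{1/p}d^{L/2}\big).$$
Apply this to the $O(d^2)$ paths of inner edges and to the remaining $O(d)$ paths. We get
$$\|J\|_F=O_P\Big(d^{L/2}\log^3d\;\big(d^{2/p-1}+d^{1/p-1/2}\big)\Big).$$
Taking $p$ close to $1$ proves (a).

**Proof of (b).** Given the hidden layers, $y-f^0\sim\mathcal N(0,I+\Sigma_d)$. By (8), $\|\Delta\|_2^2$ is both $O_P(1/d)$ and $\Omega_P(1/d)$, and $\|\Delta\|_4^4=O_P(d^{-3})$. The weight-space trace is an average of $\sum_k\|\delta_k\|^2\|h_{k-1}\|^2=O_P(d)$. This proves the first claim.

Fix $\varepsilon>0$. Apply the Paley–Zygmund inequality to the square of a uniformly chosen coordinate of $\Delta$. It gives $c>0$ such that, with probability at least $1-\varepsilon$, at least $cd$ indices $j$ have $|\Delta_j|\ge c/d$.

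For each of the $d^2$ edges of layer $L$, choose a basis path containing it. These paths are distinct. If the edge enters neuron $j$, the value of its path changes by $\Delta_j$ times the product of its first $L$ weights.

By Markov's inequality, there is $c'>0$ such that, with probability at least $1-\varepsilon$, fewer than $cd^2/2$ of these products are below $c'd^{-(L-1)/2}$ in absolute value. On both events, at least $cd^2/2$ basis path values change by at least $cc'd^{-(L+1)/2}$. Hence
$$\|v-v^0\|^2=\Omega_P(d^{1-L}).\tag{9}$$
Together with (a), this proves (b).

**Proof of (c).** Let $s^2=\beta/d$ with $\beta\le1$, and mark perturbed quantities with a prime. With probability $1-o(1)$, the inner matrices have operator norm $O(1)$, and all noise matrices have operator norm $O(\sqrt\beta)$. Hence $\|h_L'-h_L\|=O_P(\sqrt{\beta d})$ and $\|h'_L\|=O_P(\sqrt d)$, uniformly in $\beta$.

Let $u$ be the noise in the output layer. Then
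$$f'(x)-y(x)=\langle a^0,h_L'-h_L\rangle+\langle\Delta,h_L'-h_L\rangle+\langle u,h_L'\rangle .$$
The first and third terms are $O_P(\sqrt\beta)$, because $a^0$ and $u$ are Gaussian and independent of $h_L,h_L'$. The second is $O_P(\sqrt\beta)$ by the Cauchy–Schwarz inequality.

So the mean of the first term of (7) is arbitrarily small for small $\beta$ and large $d$, and Markov's inequality applies to it. The KL term is $d\|\Delta\|^2/(2\beta)=O_P(1/\beta)$. Choose $\beta$ first and then $n_0$.

**Proof of (d).** Write $s=\lambda d^{-(L+1)/2}$. By passing to subsequences, we may assume that $\lambda$ is bounded or tends to infinity. If $\lambda$ is bounded, (9) gives
$$\mathrm{KL}(Q\|Q^0)=\frac{\|v-v^0\|^2}{2s^2}=\Omega_P(d^2),$$
so (7) diverges in probability.

Suppose that $\lambda\to\infty$. We show that $|f'(x)|\to\infty$ in probability for each $x\in\mathcal X$. The first term of (7) then tends to $1$. By the reduction above, it suffices to perturb $w^0$.

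*Step 1: the perturbed weights.* Rescale the neurons so that all chain weights after the first layer are $\pm1$, and call the resulting matrices $\bar W_k$. The scaling factors depend only on the magnitudes of these chain weights.

Let $\omega_i$ be the first weight of chain $i$ after rescaling. Up to products of chain signs, the basis path values are the entries of $\bar W_1$ and the numbers $\omega_i\bar W_k[j,i]$ for $2\le k\le L$ and $i\ne j$. Absorb these signs into the standard Gaussian noise $G$, which remains independent of $w^0$. The perturbed weights are
$$W_1'=\bar W_1+sG_1,\qquad W_k'[j,i]=\frac{\omega_i\bar W_k[j,i]+sG_k[j,i]}{\omega_i'}\quad(i\ne j).$$
Condition on $\bar W_1$, $W_1'$ and the magnitudes of the chain weights. The entries of $W_2',\dots,W'_{L+1}$ are then independent and symmetric. Each off-chain entry in column $i$ is Gaussian with standard deviation at least $s/|\omega_i'|$.

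*Step 2: growth through the layers.* Put $A_k=\max_ih'_{k,i}/|\omega_i'|$. Given the scaling factors, the rows of $W_1'$ are independent, and each has i.i.d. centered Gaussian entries. Thus
$$\frac{h'_{1,j}}{|\omega_j'|}=\operatorname{relu}\big(\pm x_{\iota(j)}+\|x_{-\iota(j)}\|\,C_j\big),$$
where the $C_j$ are independent standard Cauchy variables and $x_{-i}$ omits coordinate $i$. Since $x$ has two nonzero coordinates, $A_1=\Omega_P(d)$.

Let $\mu=\max(s,d^{-L/2})$. The $\omega_j'$ are independent, and each is a centered Gaussian with a random variance of mean $O(\mu^2)$. For fixed $T\ge1$ and large $d$, the number of indices with $|\omega'_j|\le T\mu/d$ is therefore binomial with mean at least $cT$.

Fix $2\le k\le L$. Use the conditioning of Step 1, and condition also on $h'_{k-1}$. Exclude one index attaining $A_{k-1}$. The remaining preactivations of layer $k$ are independent and symmetric. Each has an independent Gaussian summand with standard deviation at least $sA_{k-1}$, so it is at least $sA_{k-1}/2$ with probability at least $\frac14$.

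For large $T$, with probability close to one this occurs at some index with $|\omega_j'|\le T\mu/d$. Hence $A_k/A_{k-1}=\Omega_P(sd/\mu)$. Put $\bar\lambda=\min(\lambda,\sqrt d)$, so that $sd/\mu=\bar\lambda\sqrt d$. Then
$$\zeta:=sA_{L-1}=\Omega_P\big(sd\,(\bar\lambda\sqrt d)^{L-2}\big)=\Omega_P\big(\bar\lambda^{L-1}/\sqrt d\big).$$

*Step 3: the output.* By Step 2 with $k=L$, at least $d/8$ entries of $h_L'$ are at least $\zeta/2$, with probability $1-o(1)$. The output is $\sum_j\pm h'_{L,j}$ with independent uniform signs.

We use the Erdős–Littlewood–Offord inequality [21]: if a sum with independent uniform signs has $M$ coefficients of size at least $\zeta/2$, it falls in any open interval of length $\zeta$ with probability $O(M^{-1/2})$. Covering $[-\varepsilon\zeta\sqrt d,\ \varepsilon\zeta\sqrt d]$ by such intervals gives
$$\Pr\big(|f'(x)|\le\varepsilon\zeta\sqrt d\big)=O(\varepsilon)+o(1).$$
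Therefore $|f'(x)|=\Omega_P(\bar\lambda^{L-1})$. Since $\bar\lambda\to\infty$, this proves (d). ∎
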